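# A short proof of the primal-dual characterization of robust isolated calmness for nuclear norm regularized convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex problems regularized by the nuclear norm, Cui and Sun identified the primal/dual second order sufficient condition (SOSC) with the dual/primal strict Robinson constraint qualification (SRCQ). They used this to characterize the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping. We derive these results from the Fenchel-Young inequality and one elementary fact: every tangent direction to a spectrahedron is the initial velocity of a parabolic arc inside it. The proof needs no explicit formula for a critical cone or a second order derivative of the nuclear norm, no cone reducibility and no quadratic growth estimate. We also show that a Hessian condition used in the original proof must be added to the original statement, and we give a form of the equivalence that holds without it.

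**Keywords.** robust isolated calmness, nuclear norm, spectrahedron, second order sufficient condition, strict Robinson constraint qualification

**AMS subject classifications:** 90C25, 90C31, 90C22

## 1 Introduction

A set-valued mapping $G$ between Euclidean spaces is *isolated calm* at $\bar p$ for $\bar z\in G(\bar p)$ if, for some $\kappa>0$ and some open neighborhoods $\mathcal U$ of $\bar p$ and $\mathcal V$ of $\bar z$,

$$\|z-\bar z\|\leqslant\kappa\|p-\bar p\|\qquad\forall\,p\in\mathcal U,\ z\in G(p)\cap\mathcal V. \tag{1}$$

It is *robustly isolated calm* if the neighborhoods can be chosen so that, in addition, $G(p)\cap\mathcal V\neq\emptyset$ for all $p\in\mathcal U$.

We study this property for the KKT solution mapping of the problem

$$\min_X\ \{\,h(\mathcal FX)+\langle C,X\rangle+\|X\|_*\ \mid\ \mathcal AX-b\in\mathcal Q\,\}. \tag{2}$$

Here $\mathcal F:\mathbb R^{m\times n}\to\mathbb R^d$ and $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^e$ are linear, $C\in\mathbb R^{m\times n}$, $b\in\mathbb R^e$, and $\mathcal Q$ is a nonempty convex polyhedral cone. The closed proper convex function $h$ is essentially strictly convex and is twice continuously differentiable on its domain, which is open. The dual problem is

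$$\max_{y,w,S}\ \{\,-\langle b,y\rangle-h^*(w)\ \mid\ \mathcal A^*y+\mathcal F^*w+S+C=0,\ y\in\mathcal Q^\circ,\ \|S\|_2\leqslant1\,\}. \tag{3}$$

The main theorem of Cui and Sun [3, Theorem 5.1] states that the SOSC for (2) is equivalent to the SRCQ for (3). Their Theorem 5.2 exchanges the two problems, and their Theorem 5.3 describes robust isolated calmness in terms of these four conditions. A precursor for linear semidefinite programming appears in [16], and an analogue for the spectral norm in [15]. The argument in [3] compares block formulas for critical cones and second order terms taken from Ding [4]. It then invokes the $\mathcal C^2$-cone reducibility of the nuclear norm and a general theorem of Ding, Sun and Zhang [5].

Later treatments replace the block formulas by structural hypotheses. Wang and Tang [14] obtain the SOSC/SRCQ equivalence for convex composite problems in a framework of second order regularity and cone reducibility. Fadili, Nghia and Phan [6, Lemma 3.2] show that, under quadratic growth, the second subderivative of a convex function vanishes exactly on a tangent cone to the subdifferential of the conjugate.

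The work closest to ours is that of Nghia and Pham [9]. They combine this description with graphical derivatives and recover part of [3, Theorem 5.3]. For problem (2), their route needs the quadratic growth of both the nuclear norm and its conjugate, which they take from [2] (see also [8, 17]). To pass from second subderivatives to the SOSC of [3], one uses second order regularity as well [6, (2.16)].

Our contribution is to replace all of these prerequisites by a single lemma, whose proof completes a square. The epigraphs of the nuclear norm and of its conjugate are spectrahedra, and so are their subdifferentials. The lemma supplies parabolic arcs in these sets, and the Fenchel-Young inequality along the arcs gives the required polarity relation. The same argument covers the nuclear norm, its conjugate and the polyhedral constraint. Beyond linear algebra and first order convex analysis, we quote only Brouwer's fixed point theorem, and only for robustness.

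One correction to [3] is necessary. The proof of Theorem 5.1 there infers from essential strict convexity that, at the solution $\overline X$,

$$\langle\mathcal FH,\nabla^2h(\mathcal F\overline X)\mathcal FH\rangle>0\quad\text{whenever }\mathcal FH\neq0. \tag{4}$$

This inference is invalid, and Example 4.1 shows that Theorems 5.1 and 5.3 of [3] can fail without (4). We prove all three theorems under (4). We also prove, without (4), every implication in them that this example does not refute.

Section 2 recalls the definitions. Section 3 proves the lemma on parabolic arcs and the polarity relation. Section 4 deduces the three theorems. Our notation is as follows.

- $\theta:=\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_2$ is the spectral norm. The conjugate $\theta^*$ is the indicator function of $\{S\mid\|S\|_2\leqslant1\}$.
- For a closed convex set $D$, we write $\iota_D$, $\mathcal T_D(x)$ and $\mathcal N_D(x)$ for its indicator function, tangent cone and normal cone. The polar of a cone $\mathcal K$ is $\mathcal K^\circ$.
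- $A\succeq0$ means that $A$ is symmetric and positive semidefinite.

## 2 Preliminaries

Let $f$ be a closed proper convex function on a Euclidean space. Fix $x$ and $s\in\partial f(x)$, so that $x\in\partial f^*(s)$. Define the nonnegative functions

$$\Delta_f(u):=f(x+u)-f(x)-\langle s,u\rangle,\qquad \Delta_{f^*}(v):=f^*(s+v)-f^*(s)-\langle x,v\rangle.$$

Since $f(x)+f^*(s)=\langle x,s\rangle$, the Fenchel-Young inequality at $(x+u,s+v)$ reads

$$\langle u,v\rangle\leqslant\Delta_f(u)+\Delta_{f^*}(v),\quad\text{with equality if and only if } s+v\in\partial f(x+u). \tag{5}$$

The directional epiderivative and the *critical cone* of $f$ at $x$ for $s$ are

$$f^\downarrow(x;u):=\liminf_{t\downarrow0,\ u'\to u}\frac{f(x+tu')-f(x)}{t},\qquad \mathcal C_f:=\{u\mid f^\downarrow(x;u)=\langle s,u\rangle\}.$$

The function $f^\downarrow(x;\cdot)$ has epigraph $\mathcal T_{\operatorname{epi}f}(x,f(x))$ [1, Proposition 2.58], and it is the support function of $\partial f(x)$ [10, Theorem 23.2]. Hence

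$$u\in\mathcal C_f\iff(u,\langle s,u\rangle)\in\mathcal T_{\operatorname{epi}f}(x,f(x))\iff u\in\mathcal N_{\partial f(x)}(s), \tag{6}$$

and consequently

$$(\mathcal C_f)^\circ=\mathcal T_{\partial f(x)}(s). \tag{7}$$

For $u\in\mathcal C_f$, the lower second order epiderivative is

$$f_-^{\downarrow\downarrow}(x;u,w):=\liminf_{t\downarrow0,\ w'\to w}\frac{f(x+tu+\frac12t^2w')-f(x)-t\langle s,u\rangle}{\frac12t^2}.$$

The curvature term in the SOSC is the negative of its conjugate at $s$:

$$\Upsilon_f(u):=-\big(f_-^{\downarrow\downarrow}(x;u,\cdot)\big)^*(s)=\inf_w\ \liminf_{t\downarrow0,\ w'\to w}\frac{\Delta_f(tu+\frac12t^2w')}{\frac12t^2}\ \geqslant0. \tag{8}$$

We define $\mathcal C_{f^*}$ and $\Upsilon_{f^*}$ in the same way, at $s$ for $x$.

For $f=\iota_{\mathcal Q}$ we have $f^*=\iota_{\mathcal Q^\circ}$. The two critical cones are then $\mathcal C_{\mathcal Q}:=\mathcal T_{\mathcal Q}(x)\cap s^\perp$ and $\mathcal C_{\mathcal Q^\circ}:=\mathcal T_{\mathcal Q^\circ}(s)\cap x^\perp$. By (7) and polyhedrality,

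$$(\mathcal C_{\mathcal Q})^\circ=\mathcal T_{\mathcal Q^\circ\cap x^\perp}(s)=\mathcal C_{\mathcal Q^\circ},\qquad(\mathcal C_{\mathcal Q^\circ})^\circ=\mathcal C_{\mathcal Q}. \tag{9}$$

Finally, a nonempty convex cone in a Euclidean space, closed or not, is the whole space if and only if its polar is $\{0\}$ [10, Corollary 11.7.3].

## 3 Variational analysis of doubly spectrahedral functions

A *spectrahedron* is a set $\{x\mid L(x)\succeq0\}$, where $L$ is an affine map into a space of symmetric matrices. Polyhedra are spectrahedra, and so are finite intersections and affine preimages of spectrahedra. Adapting a term from [13, Section 6.1], we call a closed proper convex function $f$ *doubly spectrahedral* if both $\operatorname{epi}f$ and $\operatorname{epi}f^*$ are spectrahedra. The function $\iota_{\mathcal Q}$ is an example.

The first lemma is an elementary relative of the known description of second order tangent sets to the semidefinite cone [1, Section 5.3].

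**Lemma 3.1.** *Let $D$ be a spectrahedron, $x\in D$ and $u\in\mathcal T_D(x)$. Then there exists $w$ such that $x+tu+t^2w\in D$ for all sufficiently small $t\geqslant0$.*

*Proof.* Write $D=\{x'\mid L(x')\succeq0\}$ and choose $x_0\in D$ such that $E:=L(x_0)$ has maximal rank. For any $x'\in D$,

$$\ker L\big(\tfrac12(x_0+x')\big)=\ker E\cap\ker L(x'),$$

so maximality gives $\ker E\subseteq\ker L(x')$.

Put $A:=L(x)$ and $B:=L(x+u)-L(x)$. Since $u$ is tangent, $B$ is a limit of matrices $(L(x_k)-A)/t_k$ with $x_k\in D$ and $t_k>0$. Therefore $A$ and $B$ vanish on $\ker E$, and $\langle\xi,B\xi\rangle\geqslant0$ for all $\xi\in\ker A$.

Let $\gamma>0$ be a lower bound for the positive eigenvalues of $A$ and $E$, and let $\beta:=\|B\|_2$. Take a unit vector $\xi\perp\ker E$. Let $\xi_0$ be its projection onto $\ker A$, and put $\rho:=\|\xi-\xi_0\|$. Then

$$\langle\xi,A\xi\rangle\geqslant\gamma\rho^2,\qquad\langle\xi,E\xi\rangle\geqslant\gamma,$$

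$$\langle\xi,B\xi\rangle=\langle\xi_0,B\xi_0\rangle+\langle\xi-\xi_0,B(\xi+\xi_0)\rangle\geqslant-2\beta\rho.$$

Set $c:=2\beta^2/\gamma^2$ and $w:=c(x_0-x)$. The matrix

$$L_t:=L(x+tu+t^2w)=(1-ct^2)A+tB+ct^2E$$

vanishes on $\ker E$. For $t\geqslant0$ with $ct^2\leqslant\frac12$, it also satisfies

$$\langle\xi,L_t\xi\rangle\geqslant\frac\gamma2\rho^2-2\beta t\rho+c\gamma t^2=\frac\gamma2\Big(\rho-\frac{2\beta t}{\gamma}\Big)^2\geqslant0.$$

Thus $L_t\succeq0$. □

The next lemma is the epigraphical form of a result of Sanyal, Sottile and Sturmfels [12, Corollary 4.9]. We reproduce the standard argument by additive compound matrices.

**Lemma 3.2.** *The nuclear norm is doubly spectrahedral.*

*Proof.* We may assume $1\leqslant m\leqslant n$. Let $\sigma_1\geqslant\dots\geqslant\sigma_m$ be the singular values of $X$. The symmetric matrix

$$J(X):=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$

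has eigenvalues $\pm\sigma_1,\dots,\pm\sigma_m$ and $n-m$ further zeros. For $1\leqslant k\leqslant m$, define an operator on the exterior power $\bigwedge^k\mathbb R^{m+n}$ by

$$J_k(X)(\xi_1\wedge\dots\wedge\xi_k):=\sum_{i=1}^k\xi_1\wedge\dots\wedge J(X)\xi_i\wedge\dots\wedge\xi_k.$$

It depends linearly on $X$. Wedge products of $k$ distinct vectors from an orthonormal eigenbasis of $J(X)$ form an orthonormal eigenbasis of $J_k(X)$, whose eigenvalues are the corresponding sums. Hence $J_k(X)$ is symmetric, with largest eigenvalue $\sigma_1+\dots+\sigma_k$. It follows that

$$\operatorname{epi}\theta=\{(X,t)\mid tI-J_m(X)\succeq0\},\qquad\operatorname{epi}\theta^*=\{(S,t)\mid I-J(S)\succeq0,\ t\geqslant0\}.\qquad\square$$

We now determine where the curvature term vanishes. For the nuclear norm, (a)⇔(c) below is [3, Proposition 4.2(ii), (iii)]. Under quadratic growth, (a)⇔(d) is [6, Lemma 3.2]. Our use of (5) on second order quotients is the elementary half of the conjugacy theory for second subderivatives [11, Chapter 13]. None of these results is used in the proof.

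**Proposition 3.1.** *Let $f$ be doubly spectrahedral and $s\in\partial f(x)$. For any $u$, the following are equivalent:*

*(a) $u\in(\mathcal C_{f^*})^\circ$.*

*(b) There exists $w$ such that $s\in\partial f(x+tu+t^2w)$ for all sufficiently small $t\geqslant0$.*

*(c) $u\in\mathcal C_f$ and $\Upsilon_f(u)=0$.*

*(d) There exist $t_k\downarrow0$ and $u_k\to u$ such that $\Delta_f(t_ku_k)=o(t_k^2)$.*

*Proof.* (a)⇒(b). By (7) applied to $f^*$, the vector $u$ is tangent at $x$ to

$$\partial f^*(s)=\{x'\mid(x',\langle x',s\rangle-f^*(s))\in\operatorname{epi}f\}.$$

This set is an affine preimage of $\operatorname{epi}f$, so Lemma 3.1 applies to it.

(b)⇒(c). The equality case of (5), with $v=0$, gives $\Delta_f(tu+t^2w)=0$ for small $t$. Hence $f^\downarrow(x;u)\leqslant\langle s,u\rangle$, and the reverse inequality always holds. So $u\in\mathcal C_f$, and the choice of $2w$ in (8) gives $\Upsilon_f(u)=0$.

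(c)⇒(d). By (8), for each $k$ there are $t_k\in(0,1/k)$ and $w_k$ such that

$$t_k\|w_k\|\leqslant1/k,\qquad\Delta_f(t_ku+\tfrac12t_k^2w_k)\leqslant t_k^2/k.$$

Take $u_k:=u+\frac12t_kw_k$.

(d)⇒(a). Let $v\in\mathcal C_{f^*}$. By (6), the pair $(v,\langle x,v\rangle)$ is tangent to $\operatorname{epi}f^*$ at $(s,f^*(s))$. Lemma 3.1 gives $(w,\alpha)$ such that, for small $\tau\geqslant0$,

$$f^*(s+\tau v+\tau^2w)\leqslant f^*(s)+\tau\langle x,v\rangle+\tau^2\alpha.$$

Equivalently, $\Delta_{f^*}(\tau v+\tau^2w)\leqslant c\tau^2$, where $c:=\alpha-\langle x,w\rangle$. Fix $\varepsilon>0$ and take $\tau=\varepsilon t_k$. By (5),

$$\langle t_ku_k,\ \varepsilon t_kv+\varepsilon^2t_k^2w\rangle\leqslant o(t_k^2)+c\,\varepsilon^2t_k^2.$$

Dividing by $\varepsilon t_k^2$ and letting $k\to\infty$ gives $\langle u,v\rangle\leqslant c\varepsilon$. Since $\varepsilon$ is arbitrary, $\langle u,v\rangle\leqslant0$. □

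The hypothesis is symmetric in $f$ and $f^*$. The proposition therefore applies to each of $\theta$, $\theta^*$, $\iota_{\mathcal Q}$ and $\iota_{\mathcal Q^\circ}$.

## 4 Primal-dual equivalences and robust isolated calmness

For $\delta=(\delta_1,\delta_2)\in\mathbb R^{m\times n}\times\mathbb R^e$, let $S_{\rm KKT}(\delta)$ be the set of pairs $(X,y)$ satisfying

$$\delta_1\in\mathcal F^*\nabla h(\mathcal FX)+C+\partial\theta(X)+\mathcal A^*y,\qquad y\in\mathcal N_{\mathcal Q}(\mathcal AX-b+\delta_2). \tag{10}$$

Throughout this section, $\overline X$ is an optimal solution of (2) and $(\bar y,\bar w,\overline S)$ is an optimal solution of (3). Put $\bar q:=\mathcal A\overline X-b$ and $M:=\nabla^2h(\mathcal F\overline X)\succeq0$.

This setting is equivalent to the KKT system

$$\bar w=\nabla h(\mathcal F\overline X),\quad\overline S\in\partial\theta(\overline X),\quad\bar y\in\mathcal N_{\mathcal Q}(\bar q),\quad\mathcal A^*\bar y+\mathcal F^*\bar w+\overline S+C=0. \tag{11}$$

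Indeed, the duality gap of a feasible pair is the sum of three nonnegative terms,

$$\big[h(\mathcal FX)+h^*(w)-\langle\mathcal FX,w\rangle\big]+\big[\theta(X)-\langle X,S\rangle\big]+\big[-\langle y,\mathcal AX-b\rangle\big],$$

and it vanishes exactly at solutions of the KKT system. The objective of (2) is finite near $\overline X$ and $\mathcal Q$ is polyhedral. The subdifferential sum and chain rules [10, Theorems 23.8 and 23.9] therefore give a KKT multiplier at $\overline X$, so every optimal pair has zero gap. Our setting thus covers the hypotheses of all three theorems in [3].

All critical cones, curvature terms and functions $\Delta$ below are taken at the pairs $(\overline X,\overline S)$ and $(\bar q,\bar y)$. In the notation of [3],

$$\Upsilon_\theta(H)=-\psi^*_{(\overline X,H)}(\overline S),\qquad\Upsilon_{\theta^*}(K)=-\phi^*_{(\overline S,K)}(\overline X).$$

The *primal SOSC* is

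$$\langle\mathcal FH,M\mathcal FH\rangle+\Upsilon_\theta(H)>0\quad\text{for all }H\neq0\text{ with }H\in\mathcal C_\theta,\ \mathcal AH\in\mathcal C_{\mathcal Q}, \tag{12}$$

and the *dual SRCQ* is

$$\mathcal F^*\mathbb R^d+\mathcal A^*\mathcal C_{\mathcal Q^\circ}+\mathcal C_{\theta^*}=\mathbb R^{m\times n}. \tag{13}$$

The proofs below rest on the two cones

$$\mathcal K_P:=\{H\in(\mathcal C_{\theta^*})^\circ\mid M\mathcal FH=0,\ \mathcal AH\in\mathcal C_{\mathcal Q}\},\qquad\mathcal K_D:=\{\eta\in\mathcal C_{\mathcal Q^\circ}\mid-\mathcal A^*\eta\in(\mathcal C_\theta)^\circ\}.$$

We begin with the main theorem of [3].

**Theorem 4.1.** *The primal SOSC (12) is equivalent to $\mathcal K_P=\{0\}$, and also to*

$$\mathcal F^*M\,\mathbb R^d+\mathcal A^*\mathcal C_{\mathcal Q^\circ}+\mathcal C_{\theta^*}=\mathbb R^{m\times n}. \tag{14}$$

*In particular, the primal SOSC always implies the dual SRCQ (13), and the two are equivalent under (4).*

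*Proof.* Both terms in (12) are nonnegative, and the first vanishes if and only if $M\mathcal FH=0$. By Proposition 3.1, the conditions $H\in\mathcal C_\theta$ and $\Upsilon_\theta(H)=0$ together mean that $H\in(\mathcal C_{\theta^*})^\circ$. So (12) says that $\mathcal K_P=\{0\}$.

By (9), $\mathcal K_P$ is the polar of the convex cone on the left of (14). This proves the equivalence with (14), which clearly implies (13). Under (4) we have $\ker M\mathcal F=\ker\mathcal F$. Then $\mathcal F^*M\,\mathbb R^d=\mathcal F^*\mathbb R^d$, and (14) coincides with (13). □

We turn to the dual problem. The function $h^*$ is essentially smooth, hence differentiable near $\bar w$, with $\nabla h^*(\bar w)=\mathcal F\overline X$ [10, Theorems 26.1 and 26.3]. The dual SOSC in [3] contains the term $\langle v,(\nabla h^*)'(\bar w;v)\rangle$. This derivative need not exist when $M$ is singular, so we use

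$$\chi(v):=\liminf_{t\downarrow0}\frac{\langle v,\nabla h^*(\bar w+tv)-\nabla h^*(\bar w)\rangle}{t}\in[0,+\infty],$$

which equals that term whenever the latter is defined. The *dual SOSC* is

$$\begin{gathered}\chi(v)+\Upsilon_{\theta^*}(K)>0\quad\text{for all }(\eta,v,K)\neq0\text{ with}\\ \mathcal A^*\eta+\mathcal F^*v+K=0,\quad\eta\in\mathcal C_{\mathcal Q^\circ},\quad K\in\mathcal C_{\theta^*},\end{gathered} \tag{15}$$

and the *primal SRCQ* is

$$\begin{pmatrix}\mathcal A\\\mathcal I\end{pmatrix}\mathbb R^{m\times n}+\begin{pmatrix}\mathcal C_{\mathcal Q}\\\mathcal C_\theta\end{pmatrix}=\begin{pmatrix}\mathbb R^e\\\mathbb R^{m\times n}\end{pmatrix}, \tag{16}$$

where $\mathcal I$ is the identity map.

**Theorem 4.2.** *The dual SOSC (15), the primal SRCQ (16) and the condition $\mathcal K_D=\{0\}$ are equivalent.*

*Proof.* For fixed $\varepsilon>0$, the convexity of $h^*$ and (5), applied to $h$ at $(\mathcal F\overline X,\bar w)$, give

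$$\begin{aligned}t\langle v,\nabla h^*(\bar w+tv)-\nabla h^*(\bar w)\rangle&\geqslant\Delta_{h^*}(tv)\geqslant\varepsilon t^2\|v\|^2-\Delta_h(\varepsilon tv)\\&=t^2\big(\varepsilon\|v\|^2-\tfrac12\varepsilon^2\langle v,Mv\rangle\big)+o(t^2).\end{aligned}$$

Taking $\varepsilon$ small shows that $\chi(v)>0$ for $v\neq0$. By Proposition 3.1 for $\theta^*$, the sum in (15) therefore vanishes exactly when $v=0$ and $K\in(\mathcal C_\theta)^\circ$. The same proposition gives $(\mathcal C_\theta)^\circ\subseteq\mathcal C_{\theta^*}$. Hence (15) says that $\mathcal K_D=\{0\}$.

By (9), the polar of the cone on the left of (16) is $\{(\eta,-\mathcal A^*\eta)\mid\eta\in\mathcal K_D\}$. So (16) also says that $\mathcal K_D=\{0\}$. □

The last theorem corresponds to [3, Theorem 5.3]. The Robinson constraint qualification assumed there is not needed. Step 2 of the proof is a sequential version of the zero-product argument of Nghia and Pham [9, Lemma 3.2 and Theorem 3.6]. Step 3 uses the classical truncation of a monotone variational inequality to a ball (cf. [7]).

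**Theorem 4.3.** *Consider the following statements:*

*(i) $S_{\rm KKT}$ is robustly isolated calm at the origin for $(\overline X,\bar y)$.*

*(ii) The primal SOSC (12) and the primal SRCQ (16) hold.*

*(iii) The primal SOSC (12) and the dual SOSC (15) hold.*

*(iv) The dual SRCQ (13) and the primal SRCQ (16) hold.*

*(v) The dual SRCQ (13) and the dual SOSC (15) hold.*

*Then (i)⇔(ii)⇔(iii)⇒(iv)⇔(v). Under (4), all five statements are equivalent.*

*Proof.* By Theorems 4.1 and 4.2, it suffices to show that (i) holds if and only if $\mathcal K_P=\{0\}$ and $\mathcal K_D=\{0\}$. Write $\bar z:=(\overline X,\bar y)$.

*Step 1: isolated calmness forces both cones to be trivial.* Let $H\in\mathcal K_P$. By (9) and Proposition 3.1(b) for $\theta$ and $\iota_{\mathcal Q}$, there are arcs

$$X_t=\overline X+tH+O(t^2),\qquad q_t=\bar q+t\mathcal AH+O(t^2)$$

with $\overline S\in\partial\theta(X_t)$ and $\bar y\in\mathcal N_{\mathcal Q}(q_t)$. Then $(X_t,\bar y)$ solves (10) with

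$$\delta_1=\mathcal F^*(\nabla h(\mathcal FX_t)-\bar w),\qquad\delta_2=q_t-(\mathcal AX_t-b).$$

Both perturbations are $o(t)$, because $M\mathcal FH=0$. So (1) gives $H=0$.

Let $\eta\in\mathcal K_D$. The same proposition for $\iota_{\mathcal Q^\circ}$ and $\theta^*$ gives arcs

$$y_t=\bar y+t\eta+O(t^2)\in\mathcal N_{\mathcal Q}(\bar q),\qquad S_t=\overline S-t\mathcal A^*\eta+O(t^2)\in\partial\theta(\overline X).$$

Then $(\overline X,y_t)$ solves (10) with $\delta_1=S_t-\overline S+\mathcal A^*(y_t-\bar y)=O(t^2)$ and $\delta_2=0$. So (1) gives $\eta=0$.

*Step 2: if both cones are trivial, then $S_{\rm KKT}$ is isolated calm.* Suppose that it is not. Then there are $z^k=(X^k,y^k)\in S_{\rm KKT}(\delta^k)$ with $0<t_k:=\|z^k-\bar z\|\to0$ and $\delta^k=o(t_k)$. After passing to a subsequence, $(z^k-\bar z)/t_k\to(H,\eta)\neq0$. Put

$$S^k:=\delta_1^k-\mathcal F^*\nabla h(\mathcal FX^k)-C-\mathcal A^*y^k,\qquad q^k:=\mathcal AX^k-b+\delta_2^k.$$

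Then $S^k\in\partial\theta(X^k)$ and $y^k\in\mathcal N_{\mathcal Q}(q^k)$, while

$$\frac{S^k-\overline S}{t_k}\to K:=-\mathcal F^*M\mathcal FH-\mathcal A^*\eta,\qquad\frac{q^k-\bar q}{t_k}\to\mathcal AH.$$

By the equality case of (5), the quotient

$$\frac{\Delta_\theta(X^k-\overline X)+\Delta_{\theta^*}(S^k-\overline S)+\Delta_{\iota_{\mathcal Q}}(q^k-\bar q)+\Delta_{\iota_{\mathcal Q^\circ}}(y^k-\bar y)}{t_k^2}$$

converges to

$$\langle H,K\rangle+\langle\mathcal AH,\eta\rangle=-\langle\mathcal FH,M\mathcal FH\rangle\leqslant0.$$

The four terms in the numerator are nonnegative. Hence each is $o(t_k^2)$, and $M\mathcal FH=0$. Applying (d)⇒(a) of Proposition 3.1 to each term and using (9), we obtain

$$H\in(\mathcal C_{\theta^*})^\circ,\qquad-\mathcal A^*\eta=K\in(\mathcal C_\theta)^\circ,\qquad\mathcal AH\in\mathcal C_{\mathcal Q},\qquad\eta\in\mathcal C_{\mathcal Q^\circ}.$$

Thus $0\neq(H,\eta)\in\mathcal K_P\times\mathcal K_D$, a contradiction.

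*Step 3: isolated calmness is automatically robust.* For $z=(X,y)$, set

$$\Phi(z):=\big(\mathcal F^*\nabla h(\mathcal FX)+C+\mathcal A^*y,\ b-\mathcal AX\big),\qquad g(z):=\theta(X)+\iota_{\mathcal Q^\circ}(y).$$

System (10) reads $\delta\in\Phi(z)+\partial g(z)$. The mapping $\Phi+\partial g$ is monotone, since $h$ and $g$ are convex and the terms involving $\mathcal A$ form a skew-symmetric map.

Let $\kappa,\mathcal U,\mathcal V$ be as in (1). Choose a closed ball $\mathbb B\subset\mathcal V$, with center $\bar z$ and radius $r>0$, on which $\Phi$ is defined. Shrink $\mathcal U$ to an open ball about the origin of radius at most $r/\kappa$, and fix $\delta\in\mathcal U$.

The proximal mapping of $g+\iota_{\mathbb B}$ is continuous and takes values in $\mathbb B$. By Brouwer's theorem, the map $z\mapsto\operatorname{Prox}_{g+\iota_{\mathbb B}}(z+\delta-\Phi(z))$ has a fixed point $z\in\mathbb B$. Since $\bar z\in\operatorname{dom}g\cap\operatorname{int}\mathbb B$, the sum rule gives

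$$\delta':=\delta-\lambda(z-\bar z)\in\Phi(z)+\partial g(z)$$

for some $\lambda\geqslant0$, with $\lambda=0$ if $\|z-\bar z\|<r$.

Monotonicity yields $\langle\delta',z-\bar z\rangle\geqslant0$, so $\|\delta\|=\|\delta'+\lambda(z-\bar z)\|\geqslant\|\delta'\|$. Therefore $\delta'\in\mathcal U$, and (1) gives $\|z-\bar z\|\leqslant\kappa\|\delta'\|<r$. Hence $\lambda=0$ and $z\in S_{\rm KKT}(\delta)\cap\mathcal V$. □

The following example shows that (4) cannot be omitted from the implications for which we assumed it.

**Example 4.1.** Take $m=n=d=e=1$ and

$$h(x)=(x-1)^4,\quad\mathcal F=1,\quad C=-1,\quad\mathcal A=0,\quad b=0,\quad\mathcal Q=\mathbb R.$$

The function $h$ is smooth and strictly convex, the Robinson constraint qualification holds, and $(\overline X,\bar y,\bar w,\overline S)=(1,0,0,1)$ satisfies (11). Since $\theta=|\cdot|$ is linear near $1$, we have $\mathcal C_\theta=\mathbb R$ and $\Upsilon_\theta\equiv0$. Also $\mathcal C_{\mathcal Q}=\mathbb R$ and $M=0$.

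Both SRCQs (13) and (16) therefore hold, while the primal SOSC (12) fails. Moreover, $(1+(\delta_1/4)^{1/3},0)\in S_{\rm KKT}(\delta_1,0)$ for all $\delta_1>0$, so isolated calmness fails as well.

We close by noting that the proofs use only that $\theta$ is finite and doubly spectrahedral. They apply to any such regularizer, with the constraint $\|S\|_2\leqslant1$ in (3) replaced by the objective term $-\theta^*(S)$. The proof of Lemma 3.2 shows that every Ky Fan $k$-norm qualifies, since its conjugate is the indicator function of $\{S\mid\|S\|_2\leqslant1,\ \|S\|_*\leqslant k\}$. The case $k=1$ is the spectral norm problem studied in [15].
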